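# Narrow Deep Belief Networks need negative weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deep Belief Networks, Universal Approximation, Nonnegative Weights, Width

## Abstract

A Deep Belief Network (DBN) with $n$ visible units never needs layers of more than $n$ units: Le Roux and Bengio (2010) showed that depth can replace all further width. We ask whether this exchange remains possible among networks whose weights are nonnegative, and show that it fails by an exponential factor. We give an explicit distribution, generated by such a network with five hidden layers, that no such network of any depth approximates to within $4^{-n}$ unless one of its layers has $\Omega(2^{n/6}/n^{3/2})$ units. On the other hand, $\lceil\log_2(n+1)\rceil+1$ negative weights in the whole network restore universal approximation at linear width.

## 1 Introduction

Deep Belief Networks (Hinton *et al.*, 2006) generate a binary vector by sampling a Restricted Boltzmann Machine (RBM) and passing the result through the layers of a sigmoidal belief network (Neal, 1992). These layers can be kept narrow. Sutskever and Hinton (2008) approximated every distribution on $\{0,1\}^n$ with layers of $n+1$ units. Le Roux and Bengio (2010) lowered the width to $n$ and, for $n$ a power of two, the depth to about $2^n/n$. Later work reduced the depth further (Montúfar and Ay, 2011), treated conditional distributions (Merkh and Montúfar, 2022), and made the representation of positive distributions exact (Smirnov, 2026). In the other direction, a universal DBN needs $n$ units in its first hidden layer when $n\ge7$ (Montúfar and Morton, 2012).

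The layer introduced by Le Roux and Bengio recognizes one binary pattern, using positive weights for its ones and negative weights for its zeros. We investigate whether the negative weights are responsible for the small width. Call a DBN *excitatory* if all its weights are nonnegative, the biases being arbitrary. Its units are nonnegatively correlated, so it cannot be universal. The fair question is a relative one: can a deep and narrow excitatory DBN approximate every distribution that a wide excitatory DBN generates?

There are reasons to expect so. Excitatory layers of width $2n$ compute every increasing map from $\{0,1\}^n$ to itself, and width $n+1$ is enough to imitate an excitatory RBM of any size (section 4). Known results on nonnegative weights do not decide the question. Mikulincer and Reichman (2022) use monotone circuit complexity to show that such weights can force a large number of units, but here the number of units is unlimited. Kahn (2022) and Gladkov (2024) give obstructions to writing a distribution as an increasing function of independent variables, but these apply to wide and narrow networks alike.

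We prove that the answer is no. For $n=6k$, we construct a distribution that an excitatory DBN with five hidden layers and width $O(2^k\sqrt k)$ approximates arbitrarily well (theorem 1). Every excitatory DBN that comes within $4^{-n}$ of it has width $\Omega(2^k/k^{3/2})$ (theorem 2). Unlimited depth thus saves at most a factor $O(n^2)$ on an exponential width. We know of no earlier superlinear lower bound on the width of belief networks whose depth and weight magnitudes are unrestricted.

We then show that very few negative weights remove the obstruction. With $\lceil\log_2(n+1)\rceil+1$ of them, a DBN of width $3n+2$ approximates every distribution (theorem 4).

## 2 Excitatory Deep Belief Nets

A DBN has binary layers $\mathbf h^\ell,\dots,\mathbf h^1$ and $\mathbf h^0=\mathbf x$. The top two layers form an RBM,

$$P(\mathbf h^{\ell-1},\mathbf h^\ell)\propto\exp\left(\mathbf h^{\ell-1}\cdot W^{\ell-1}\mathbf h^\ell+b^{\ell-1}\cdot\mathbf h^{\ell-1}+b^\ell\cdot\mathbf h^\ell\right).$$

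For every $i<\ell$, the units of $\mathbf h^i$ are independent given the layers above, with

$$P(h^i_j=1\mid\mathbf h^{i+1},\dots,\mathbf h^\ell)=\mathrm{sigm}\Big(b^i_j+\sum_mW^i_{jm}h^{i+1}_m\Big),\qquad \mathrm{sigm}(s)=\frac1{1+e^{-s}}.\tag{1}$$

The *width* $w$ is the size of the largest layer, and $p$ denotes the distribution of $\mathbf x$. Vectors are ordered coordinatewise, and "increasing" is meant in the weak sense. We write $|y|$ for the number of ones of a binary vector and $\|\cdot\|$ for the $\ell_1$ norm. All Lipschitz constants refer to this norm.

We use two classical inequalities.

- **Harris (1960).** Bounded increasing functions of independent real random variables are nonnegatively correlated.
- **FKG (Fortuin *et al.*, 1971).** The same holds for increasing functions on a binary cube under a positive distribution with $P(u\vee v)P(u\wedge v)\ge P(u)P(v)$.

List the units of an excitatory DBN as $\omega_1,\dots,\omega_N$, layer by layer from the top, and sample them in this order. We call $\omega_{\le t}$ the *past* at time $t$. Let

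$$\pi_t=P(\omega_t=1\mid\omega_{<t}),\qquad \mu_t=P(\mathbf x\in\cdot\mid\omega_{\le t}).$$

Thus $\mu_t$ is a random distribution, $\mu_0=p$, and $\mu_N$ is the point mass at $\mathbf x$. The lower bound uses only two properties.

**(P1)** *Each $\pi_t$ is an increasing function of $\omega_{<t}$.* Below the top layer this follows from eq. 1. In the top layer, fix $i<t$ and condition on all units before $\omega_t$ except $\omega_i$. The conditioned RBM satisfies the FKG condition, so $\omega_i$ and $\omega_t$ are nonnegatively correlated. This says that $\pi_t$ increases with $\omega_i$.

**(P2)** *For each $t$, $\mu_t$ takes at most $4^w$ values.* It depends only on the last completed layer and on the sampled part of the next one.

We realize the network as $\omega_t=\mathbf 1\{\xi_t>1-\pi_t\}$, where the $\xi_t$ are independent and uniform on $[0,1]$. By (P1), every unit is an increasing function of $\xi$, and $\mathbf x$ is an increasing function of $(\omega_{\le t},\xi_{>t})$. In particular, if $f$ is increasing, then $E[f(\mathbf x)\mid\omega_{\le t}]$ is an increasing function of the past.

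## 3 Table Lookup Deep Belief Network

### 3.1 Overview

The target is built from two large hidden random tables. We read one entry of each at a random address, and then use each of these entries as an address in the other table. Only the two initial addresses and the four entries are visible.

With signed weights, one would draw an entry only when it is needed. We show that an excitatory network cannot do this. The argument has three steps.

- Each sampled unit can make progress on only one of the tables. At some time, therefore, every entry of one table is partly decided, while some entry of the other is still almost undecided.
- The undecided entry can still point to most addresses of the first table. The network must remember what it has decided at all those addresses.
- The visible distribution shows that distinct entries are pairwise independent. For increasing functions this forces joint independence, so the information to be remembered adds up over the addresses.

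The last principle is due to Lebowitz (1972) and Newman (1980), and Kahn (2022) also uses independence to constrain increasing representations. The double lookup is modeled on the indirect storage access function, which is hard for ordered binary decision diagrams (Breitbart *et al.*, 1995). Comparing two lookups at the same address is the consistency check of two-prover proof systems (Fortnow *et al.*, 1994). The difficulty in our setting is that the network has no input and need not contain any table. It only has to produce the right distribution.

### 3.2 Using two tables as a target

Let $k\ge20$ be even, $n=6k$ and $K=2^k$. A *word* is an element of $\{0,1\}^k$. Let $S$ be the set of words with exactly $k/2$ ones. Its size $M$ satisfies

$$K/\sqrt{2k}\le M\le K/\sqrt k.$$

A *table* $T$ assigns a word $T_e$ to each $e\in S$. For any word $y$, define

$$T[y]=\begin{cases}0\cdots0&\text{if }|y|<k/2,\\ T_y&\text{if }y\in S,\\ 1\cdots1&\text{if }|y|>k/2.\end{cases}$$

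Draw two tables $T,T'$ and two words $q,q'$, all their bits being independent and fair. The target $p^*$ is the distribution of

$$\mathbf x=(q,a,z,q',a',z'),\qquad a=T[q],\quad a'=T'[q'],\quad z=T[a'],\quad z'=T'[a].$$

It is unchanged when primed and unprimed words are exchanged.

**Theorem 1.** *An excitatory DBN with five hidden layers and width at most $5kM$ approximates $p^*$ arbitrarily well.*

*Proof.* A top RBM with zero parameters and one unit in $\mathbf h^5$ produces the fair bits $(q,q',T,T')$ on $\mathbf h^4$.

A lookup $T[y]$ takes two layers. The first has one unit testing $|y|>k/2$ and, for each $e\in S$ and $j\le k$, one unit testing that $y\ge e$ and that bit $j$ of $T_e$ is one. In the second layer, bit $j$ of $T[y]$ is the disjunction of the first unit and the $M$ units with index $j$.

All these operations, as well as copying, are threshold functions with nonnegative weights. Sigmoidal units perform them with probability arbitrarily close to one. Two layers compute $a,a'$ and two more compute $z,z'$. The widest layer has $4kM+2k+2$ units. □

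For the rest of this section, we fix an excitatory DBN with

$$\|p-p^*\|\le\varepsilon,\qquad\text{where }\varepsilon=4^{-n}=K^{-12},$$

and set $\eta=3n^2\varepsilon$. The letters $q,a,z,q',a',z'$ now name the six blocks of its visible vector.

### 3.3 Independent views

A *view* is an increasing map $U$ from $\{0,1\}^n$ to $\{0,1\}^m$, for some $m\le n$. We write $\mu_t^U$ for the distribution of $U$ under $\mu_t$. Two views are *separated* if they are independent under $p^*$. In that case, under $p$,

$$\mathrm{Cov}(|U|,|V|)\le\eta,\tag{2}$$

because passing from $p^*$ to $p$ changes $E[|U||V|]$ by at most $n^2\varepsilon$ and $E|U|\,E|V|$ by at most $2n^2\varepsilon$.

For $e\in S$, define $U_e=(q,\hat a)$ and $V_e=(q',a',\hat z)$, where

$$\hat a=\begin{cases}a&\text{if }q=e,\\1\cdots1&\text{if }q\ge e\text{ and }q\ne e,\\0\cdots0&\text{otherwise,}\end{cases}\qquad\qquad \hat z=\begin{cases}0\cdots0&\text{if }a'\le e,\\z&\text{otherwise.}\end{cases}$$

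Both maps are increasing on all of $\{0,1\}^n$. The following pairs of views are separated, since under $p^*$ their members depend on disjoint sets of fair bits.

- **(S1)** $(q,a)$, which depends on $q,T$, and $(q',a')$, which depends on $q',T'$.
- **(S2)** $q$ and $(q',a',z)$, which depends on $q',T',T$.
- **(S3)** $U_e$, which depends on $q,T_e$, and $V_e$, which depends on $q',T'$ and the $T_f$ with $f\ne e$.

The first lemma shows that separation constrains the network at every time, with bounds that do not depend on its depth.

**Lemma 1.** *Let $U$ and $V$ be separated views. For every $t$:*

1. *For all values $u,v$,*
$$E\,\big|\mu_t(U=u,V=v)-\mu_t(U=u)\,\mu_t(V=v)\big|\le\eta.$$
2. *If $F$ is $L$-Lipschitz and $G$ is $L'$-Lipschitz, then*
$$\big|\mathrm{Cov}\big(F(\mu_t^U),G(\mu_t^V)\big)\big|\le4LL'\eta.$$
3. *If $t\ge1$, at least one of $E\|\mu_t^U-\mu_{t-1}^U\|$ and $E\|\mu_t^V-\mu_{t-1}^V\|$ is at most $4\sqrt\eta$.*

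*Proof.* We begin with the inequality of Newman (1980). If $f\pm F$ and $g\pm G$ are increasing functions of independent variables, then

$$|\mathrm{Cov}(F,G)|\le\mathrm{Cov}(f,g).\tag{3}$$

To see this, add the Harris inequalities for the pairs $(f+F,g+G)$ and $(f-F,g-G)$, and repeat with $-G$ in place of $G$.

Now take $f=|U|$ and $g=|V|$, and let $f_t,g_t$ be their conditional expectations given the past. In the decomposition

$$\mathrm{Cov}(f,g)=\mathrm{Cov}(f_t,g_t)+E\,\mathrm{Cov}(f,g\mid\omega_{\le t}),$$

both terms are nonnegative by Harris's inequality. By eq. 2, both are at most $\eta$.

For any set $B$, the functions $f\pm\mathbf 1\{U\in B\}$ are increasing, because raising $\mathbf x$ cannot change $U$ without adding at least one to $f$. The same holds for $g$ and $V$. Applying eq. 3 conditionally on the past proves part 1.

The conditional expectations of $f\pm\mathbf 1\{U\in B\}$ are increasing in the past. Maximizing over $B$, we find that any two pasts $s\le s'$ satisfy

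$$\|\mu_t^U(s')-\mu_t^U(s)\|\le2\big(f_t(s')-f_t(s)\big).\tag{4}$$

Hence $2Lf_t\pm F(\mu^U_t)$ and $2L'g_t\pm G(\mu_t^V)$ are increasing, and eq. 3 proves part 2.

For part 3, write $\pi=\pi_t$ and $\partial f=f_t(\omega_{<t},1)-f_t(\omega_{<t},0)\ge0$. We have

$$\mu_t-\mu_{t-1}=(\omega_t-\pi)\big(\mu_t(\omega_{<t},1)-\mu_t(\omega_{<t},0)\big),$$

so eq. 4 gives

$$E\|\mu_t^U-\mu_{t-1}^U\|\le4\,E[\pi(1-\pi)\,\partial f],\tag{5}$$

and likewise for $V$. Up to an additive constant, $E[f\mid\xi_t]$ is the average over $\omega_{<t}$ of $\mathbf 1\{\xi_t>1-\pi\}\,\partial f$. Let $\pi^\circ$ and $\partial g^\circ$ be evaluated on an independent copy of $\omega_{<t}$. Then

$$\begin{aligned}\mathrm{Cov}\big(E[f\mid\xi_t],E[g\mid\xi_t]\big)&=E\big[\min(\pi,\pi^\circ)\,(1-\max(\pi,\pi^\circ))\,\partial f\,\partial g^\circ\big]\\&\ge E[\pi(1-\pi)\,\partial f]\;E[\pi(1-\pi)\,\partial g].\end{aligned}$$

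The left side is at most $\mathrm{Cov}(f,g)\le\eta$, by Harris's inequality conditionally on $\xi_t$. By eq. 5, the product of the two quantities in part 3 is at most $16\eta$. □

### 3.4 Single Address

For a real vector $v$ indexed by words, let $\bar v$ be the mean of its $K$ entries, and set

$$\psi(v)=\sum_y|v(y)-\bar v|.$$

This is a seminorm, and $\psi(v)\le2\|v\|$. We measure how far entry $e$ of the first table has been decided at time $t$ by

$$D_e(t)=K\,E\,\psi\big(\mu_t(q=e,\,a=\cdot\,)\big).$$

Let $D(t)=\min_{e\in S}D_e(t)$, and define $D'_e(t)$ and $D'(t)$ in the same way from $(q',a')$. Finally, let $\delta=M/(8K)$.

**Lemma 2.** *After possibly exchanging primed and unprimed words, there is a time $t$ with $D(t)\ge\delta$ and $D'(t)\le3\delta$.*

*Proof.* For $e\in S$, the vector $p^*(q=e,a=\cdot\,)$ is constant, so $D(0)\le2K\varepsilon<2\delta$. At the end, $D_e(N)=2(K-1)\,p(q=e)\ge1>2\delta$. The same bounds hold for $D'$.

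By (S1) and part 3 of lemma 1, at each step at least one of $D,D'$ changes by at most $8K\sqrt\eta\le\delta$. Let $s\ge1$ be the first time at which one of them reaches $2\delta$, say $D(s)\ge2\delta$. If $D'$ changes by at most $\delta$ at this step, take $t=s$. Otherwise $D$ does, and we take $t=s-1$. □

Fix this time, write $\mu=\mu_t$, and fix $b\in S$ with $D'_b(t)\le3\delta$. For $e\in S$ and any word $y$, define the following functions of $\mu$:

$$\begin{aligned}\alpha_e&=\mu(q=e),& r_e(y)&=\mu(q=e,\,a=y),\\ \beta_y&=\mu(q'=b,\,a'=y),\qquad& v_e(y)&=\mu(q'=b,\,a'=e,\,z=y),\\ \lambda&=\mu(q'=b).\end{aligned}$$

In this notation, lemma 2 gives

$$K\,E\psi(r_e)\ge\delta\quad\text{for all }e\in S,\qquad\qquad K\,E\psi(\beta)\le3\delta.\tag{6}$$

The vectors $r_e$ and $v_e$ describe the same table entry through two different lookups. The next lemma transfers information from the first to the second.

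**Lemma 3.** *Let $e\in S$. Let $\varphi$ be a $2$-Lipschitz function with $\varphi(cv)=c\,\varphi(v)$ for $c\ge0$. Let $G$ be an $L$-Lipschitz function of $\mu^{V_e}$ with $|G|\le L$. Then*

$$\big|E[\varphi(v_e)\,G]-K\,E[\varphi(r_e)]\;E[\beta_e\,G]\big|\le7K^2L\eta.$$

*Proof.* By part 1 of lemma 1, applied to (S2) and to (S1), each of the approximations

$$\begin{aligned}\alpha_ev_e(y)&\approx\mu(q=e,\,q'=b,\,a'=e,\,z=y),\\ \beta_er_e(y)&\approx\mu(q=e,\,q'=b,\,a'=e,\,a=y)\end{aligned}$$

has mean absolute error at most $\eta$. Summed over $y$, the absolute difference of the right sides is at most $2\mu(q=a'=e,\,a\ne z)$. This event has probability zero under $p^*$, hence at most $\varepsilon$ under $p$. Therefore

$$E\|\alpha_ev_e-\beta_er_e\|\le2K\eta+2\varepsilon\le3K\eta.\tag{7}$$

We now bound the four errors in the chain

$$\frac1K E[\varphi(v_e)G]\approx E[\alpha_e]\,E[\varphi(v_e)G]\approx E[\varphi(\alpha_ev_e)G]\approx E[\varphi(\beta_er_e)G]\approx E[\varphi(r_e)]\,E[\beta_eG].$$

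- The first is at most $2L\varepsilon$, since $|E\alpha_e-1/K|\le\varepsilon$ and $|\varphi(v_e)|\le2$.
- The second is at most $16L\eta$, by (S2) and part 2 of lemma 1. Indeed, $\alpha_e$ is a $1$-Lipschitz function of $\mu^q$. Since $V_e$ is a function of $(q',a',z)$, the product $\varphi(v_e)G$ is a $4L$-Lipschitz function of $\mu^{(q',a',z)}$.
- The third is at most $6KL\eta$, by eq. 7.
- The fourth is at most $16L\eta$, by (S3) and part 2 of lemma 1. Indeed, $\varphi(r_e)$ is a $2$-Lipschitz function of $\mu^{U_e}$, and $\beta_eG$ is a $2L$-Lipschitz function of $\mu^{V_e}$.

The errors sum to at most $7KL\eta$. Multiplying by $K$ gives the claim. □

### 3.5 Multiple Addresses

We now extract a whole table from $\mu$ and measure how much information it carries.

Give the past its conditional distribution given $q'=b$. This amounts to weighting it by $\lambda/E\lambda$, where $E\lambda\ge1/(2K)$. We write $\tilde E$ for expectations in this experiment. Set $\tau=K^{-3}$. Given $\mu$, draw independent symbols $Y_e$, for $e\in S$, where $Y_e$ equals the word $y$ with probability

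$$\kappa_e(y)=\frac{v_e(y)}{\max(\beta_e,\tau)}$$

and is blank otherwise. The probability that $Y_e$ is not blank, given $\mu$, is $m_e=\min(1,\beta_e/\tau)$.

Order $S$ arbitrarily, and let $Y_{<e}$ be the symbols preceding $Y_e$. The vector $\hat\kappa_e=\tilde E[\kappa_e\mid Y_{<e}]$ lists the probabilities of the non-blank values of $Y_e$ given $Y_{<e}$. The next lemma says that $\mu$ predicts $Y_e$ noticeably better than the earlier symbols do.

**Lemma 4.** $\displaystyle\sum_{e\in S}\tilde E\|\kappa_e-\hat\kappa_e\|\ge\delta M/5.$

*Proof.* We first count the blanks. We claim that

$$\lambda(1-m_e)\le K^{-2}+K\,(\lambda/K-\beta_e)_+.$$

This is clear if $\lambda\le K^{-2}$. Otherwise $\tau\le\lambda/K$, so $1-m_e\le(1-K\beta_e/\lambda)_+$, which gives the claim. Since $\bar\beta=\lambda/K$, we have $\sum_y(\lambda/K-\beta_y)_+=\psi(\beta)/2$. By eq. 6,

$$\sum_{e\in S}\tilde E[1-m_e]\le2K\left(\frac M{K^2}+\frac{3\delta}2\right)=\frac{2M}K+\frac{3M}8\le\frac M2.\tag{8}$$

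Next, fix $e$ and a function $\chi$ of $Y_{<e}$ with values in $[-1,1]$. Define

$$G=\frac{\lambda}{E\lambda}\cdot\frac1{\max(\beta_e,\tau)}\cdot\tilde E[\chi\mid\mu].$$

For every $\varphi$ as in lemma 3,

$$E[\varphi(v_e)G]=\tilde E[\varphi(\kappa_e)\chi],\qquad E[\beta_eG]=\tilde E[m_e\chi].$$

We check that lemma 3 applies to $G$. If $f\in S$ and $f\ne e$, then $f\not\le e$. The entries of the vectors $v_f$, for $f\ne e$, are therefore distinct coordinates of $\mu^{V_e}$, and $G$ is a function of $\mu^{V_e}$.

The map $v\mapsto v/\max(\|v\|,\tau)$ is $2/\tau$-Lipschitz. The distribution of $Y_f$, blank included, is thus $4/\tau$-Lipschitz in $v_f$. The distance between two product distributions is at most the sum of the distances between their factors. It follows that the three factors of $G$ have Lipschitz constants at most $2K$, $K^6$ and $4K^3$. Their absolute values are at most $2K$, $K^3$ and $1$, so we may take $L=12K^7$. Lemma 3 gives

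$$\big|\tilde E[\varphi(\kappa_e)\chi]-K\,E[\varphi(r_e)]\,\tilde E[m_e\chi]\big|\le\zeta,\qquad\text{where }\zeta=84K^9\eta.\tag{9}$$

We use eq. 9 twice. With $\varphi=\psi$ and $\chi=1$, eq. 6 yields

$$\tilde E\psi(\kappa_e)\ge\delta\,\tilde Em_e-\zeta.$$

Now fix a word $y$, take the linear function $\varphi(v)=v(y)-\bar v$, and let $\chi$ be the sign of $\varphi(\hat\kappa_e)$. The vector $Er_e$ is within $\varepsilon$ of a constant vector, so $|E\varphi(r_e)|\le2\varepsilon$. Hence

$$\tilde E|\varphi(\hat\kappa_e)|=\tilde E[\varphi(\kappa_e)\chi]\le2K\varepsilon+\zeta\le2\zeta.$$

Summing over $y$ gives $\tilde E\psi(\hat\kappa_e)\le2K\zeta$.

For $k\ge20$ we have $3K\zeta=27216\,k^2/K^2\le1/(80\sqrt{2k})\le\delta/10$. Consequently,

$$2\,\tilde E\|\kappa_e-\hat\kappa_e\|\ge\tilde E\psi(\kappa_e)-\tilde E\psi(\hat\kappa_e)\ge\delta\left(\tilde Em_e-\frac1{10}\right).$$

Summing over $e$ and using eq. 8 proves the lemma. □

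We can now bound the width.

**Theorem 2.** *Let $n=6k$ with $k\ge20$ even. Every excitatory DBN, of any depth, whose visible distribution satisfies $\|p-p^*\|\le4^{-n}$ has width*

$$w\ge\frac{2^k}{13000\,k^{3/2}}.$$

*Proof.* In the experiment above, $\mu$ takes at most $4^w$ values by (P2), so its entropy is at most $2w\ln2$. The chain rule for mutual information, followed by the inequalities of Pinsker and Jensen, gives

$$2w\ln2\ge\sum_{e\in S}I(\mu;Y_e\mid Y_{<e})\ge\frac12\sum_{e\in S}\big(\tilde E\|\kappa_e-\hat\kappa_e\|\big)^2.$$

By the Cauchy–Schwarz inequality and lemma 4, the right side is at least

$$\frac{\delta^2M}{50}=\frac{M^3}{3200K^2}.$$

The bound follows from $M\ge K/\sqrt{2k}$. □

The sigmoid played no part beyond (P1) and (P2). Theorem 2 therefore remains true if the probability of each unit is an arbitrary increasing function of the layer above, with values in $(0,1)$. Smaller tables give a bound at coarser accuracies.

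**Corollary 1.** *For every sufficiently small $\gamma>0$ and every $n\ge\frac12\log_2(1/\gamma)$, there is a distribution on $\{0,1\}^n$ with the following properties. Excitatory DBNs with five hidden layers approximate it arbitrarily well, and every excitatory DBN within distance $\gamma$ of it has width at least $\gamma^{-1/13}$.*

*Proof.* Take the largest even $k$ with $2^{-12k}\ge\gamma$. Then $6k\le n$ and $2^k>\gamma^{-1/12}/4$. Pad $p^*$ with $n-6k$ zeros. Properties (P1) and (P2) still hold when $\mathbf x$ consists of only the first $6k$ visible units, so the bound of theorem 2 applies. It exceeds $\gamma^{-1/13}$ for small $\gamma$. □

## 4 Narrow models with few negative weights

This section shows where the obstruction stops. We use the positive half of the layer in theorem 1 of Le Roux and Bengio (2010).

Let $\mathbf h$ be a layer, $J$ a set of its units, $i\notin J$ and $0<\theta<1$. Give unit $i$ of the next layer the total input

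$$B\Big(\sum_{j\in J}h_j-|J|+(|J|+1)h_i\Big)+\mathrm{sigm}^{-1}(\theta).$$

As $B\to\infty$, the unit stays on if $h_i=1$. If $h_i=0$, it turns on with probability $\theta$ when all units of $J$ are on, and stays off otherwise. We say that $J$ *triggers* $i$ with probability $\theta$. The values $\theta=0$ and $\theta=1$ are obtained as limits. Triggering, copying a unit and resetting it to zero all use nonnegative weights. Each construction below has finitely many layers, so its total error can be made arbitrarily small.

**Theorem 3** (No negative weight)**.**

1. *Every increasing map from $\{0,1\}^n$ to $\{0,1\}^m$ is computed, with probability arbitrarily close to one, by excitatory layers of width $n+m$.*
2. *The visible distribution of an excitatory RBM with $n$ visible units and any number of hidden units is approximated arbitrarily well by an excitatory DBN of width $n+1$.*

*Proof.* For part 1, keep a copy of the input, and start $m$ output units at zero. For each output and each minimal input on which it equals one, let the ones of that input trigger the output with probability one.

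For part 2, the FKG argument of (P1) shows that $\rho_i=P(x_i=1\mid x_{<i})$ is increasing in $x_{<i}$. Start with $n$ units and one scratch unit, all zero, and draw $x_1,\dots,x_n$ in turn. To draw $x_i$, let $\theta_1<\theta_2<\cdots$ be the values of $\rho_i$, and set $\theta_0=0$. For each $j\ge1$:

- reset the scratch unit, and compute $\mathbf 1\{\rho_i\ge\theta_j\}$ in it as in part 1;
- let the scratch unit trigger $x_i$ with probability $(\theta_j-\theta_{j-1})/(1-\theta_{j-1})$.

The probability that $x_i$ stays off is $\prod_{j\ge1:\,\theta_j\le\rho_i}(1-\theta_j)/(1-\theta_{j-1})=1-\rho_i$, as required. □

The second construction combines two classical devices. One is the inversion of $n$ bits with $\lceil\log_2(n+1)\rceil$ negations (Markov, 1958; Fischer, 1975). The other is the alias method (Walker, 1977): every distribution on $2^n$ points is the uniform mixture of $2^n$ distributions, each supported on at most two points.

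**Theorem 4** (Few negative weights)**.** *DBNs of width $3n+2$ and depth $O(2^n)$ with at most $\lceil\log_2(n+1)\rceil+1$ negative weights approximate every distribution on $\{0,1\}^n$ arbitrarily well.*

*Proof.* Index the components of the alias mixture by $v\in\{0,1\}^n$. Component $v$ gives probability $\theta_v$ to a point $x^{v,1}$ and probability $1-\theta_v$ to a point $x^{v,0}$. A bar now denotes the complement of a bit, which a unit computes with one negative weight.

The top RBM produces $n$ fair bits $u$. Let $d=\lceil\log_2(n+1)\rceil$, and write $|u|=\sum_{j<d}2^jc_j$ in binary. For $j=d-1,\dots,0$, compute

$$c_j=\mathbf 1\Big\{|u|+\sum_{j<i<d}2^i\bar c_i\ge\sum_{j\le i<d}2^i\Big\}$$

and then $\bar c_j$, while copying $u$ and the earlier $\bar c_i$ downward. This uses $d$ negative weights. All complements of the bits of $u$ are now available with nonnegative weights, since

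$$\bar u_l=\mathbf 1\Big\{\sum_{l'\ne l}u_{l'}+\sum_{i<d}2^i\bar c_i\ge2^d-1\Big\}.$$

Each event $u=v$ is now a conjunction of $n$ units. Start a unit $c$ at zero and, using one layer for each $v$, let this conjunction trigger $c$ with probability $\theta_v$. Compute $\bar c$ with the last negative weight.

Finally, start $n$ output units at zero. Using one layer for each pair $(v,s)$ with $s\in\{0,1\}$, let the conjunction expressing $(u,c)=(v,s)$ trigger, with probability one, the outputs at which $x^{v,s}$ equals one. Copy the outputs to the visible layer. The result is $x^{u,c}$, which has the target distribution. The widest layers hold $u,\bar u,c,\bar c$ and the outputs, which makes $3n+2$ units. □

## 5 Conclusion

The ability of a DBN to exchange width for depth depends on the signs of its weights. Without negative weights, a distribution generated by a network of constant depth can require width $2^{\Omega(n)}$ at every depth, although width $n$ suffices for the same distribution when signs are free. The obstruction is specific to sampling, since increasing maps can be computed in linear width. A logarithmic number of negative weights removes it.

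Three questions remain open. First, our lower bound grows polynomially in the inverse of the error, and we do not know whether polynomial width suffices for a fixed error. Second, we do not know whether, for each $n$, any finite width captures all excitatory distributions to arbitrary accuracy. Third, we have not shown that the number of negative weights in theorem 4 is minimal.
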